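# Higher-Order Optimality Conditions Without a Gap for a Minimax with Rough Gaussian Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian field of smoothness at most $\nu$ is added to the data of a minimax problem with infinitely many inequality constraints. The decision variable ranges over a separable subset of a normed space, and the indices over compact subsets of $\mathbb R^m$. The data may be nonsmooth and nonconvex. The constraints are continuous, and all increments satisfy a Hölder condition of exponent $\gamma$ in the index. If $(k-1)\nu<k\gamma$, then almost surely the strict local minimizers of order $k$ have finitely many active indices and are characterized by these indices alone, with no constraint qualification. This inequality cannot be weakened. When it fails, the active sets almost surely have box dimension at most $\min\{(k-1)\nu-k\gamma,\,m\}$, and this bound is also sharp.

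## 1. Introduction

Our subject is the family of minimax problems

$$
\text{minimize }\ \max_{\alpha\in Q}\,[f_\alpha(x)+u(\alpha)]\quad\text{subject to }\ \max_{\beta\in B}\,[g_\beta(x)+u(\beta)]\le 0,\quad x\in C. \tag{$P_u$}
$$

Here $C$ is a separable subset of a normed space $X$, the sets $Q\ne\emptyset$ and $B$ are disjoint compact subsets of $\mathbb R^m$, and the offset $u$ is a continuous function on $Q\cup B$.

Luu and Oettli [12] gave necessary conditions and sufficient conditions of arbitrary order that involve only the active indices. Their necessary conditions require uniformity and regularity hypotheses, and their sufficient conditions are finite dimensional.

In general no condition on the active indices can characterize strict minimizers of higher order. The function $\max_{|\alpha|\le1}(2\alpha x-\alpha^2)$ equals $x^2$ near $0$, although the only function active at $0$ vanishes identically. This is the envelope-like effect of Kawasaki [11]. At order two it is handled by an additional curvature term, under a constraint qualification and second-order regularity [3], [4]. Another approach follows nondegenerate maximizing indices as $x$ moves [8], [10], which requires smooth dependence on the index. At arbitrary order there is a characterization by a derivative of the maximum function itself [15], which involves all the indices.

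We determine how rough a random offset must be for the envelope-like effect to disappear at order $k$. Let $\gamma$ be the Hölder exponent of the increments of the data in the index (Assumption 2.2). Let $u$ be Gaussian of smoothness at most $\nu$ (Basic Assumption 2.3); its amplitude may be arbitrarily small. The answer is governed by

$$D:=(k-1)\nu-k\gamma .$$

If $D<0$, then almost surely every strict local minimizer of order $k$ is certified by its finitely many active indices. For $\gamma=1$ this covers order two when $\nu<2$, order three when $\nu<3/2$, and all orders when $\nu\le1$. If $D\ge0$, the conclusion can fail, but the dimension of the active set is almost surely at most $D$.

The closest probabilistic results that we know concern particular convex hulls. Groeneboom [7] showed that the concave majorant of Brownian motion is locally polygonal. Sinai [14] found a contact set of dimension $1/2$ for integrated Brownian motion with a parabolic drift. Concave majorants minimize the Dirichlet integral, which corresponds to $k=2$, $\gamma=1/2$ and $D=\nu-1$, so both results agree with our exponent. Eldan [6] showed that almost all of the boundary of the Brownian convex hull in $\mathbb R^n$ lies in facets.

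The proofs borrow three ideas: calmness for almost every right-hand side [5], Hölder stability of minimizers under a growth condition [4], and the rarity of near ties under random weights [1], [13]. The difficulty here is that there are infinitely many competing indices, and the minimizer reacts to the noise through possibly infinitely many variables. We show that it reacts too weakly to maintain near ties on small scales.

Section 2 contains the necessary conditions. Section 3 shows that they are sufficient and gives directional and multiplier forms. Section 4 shows that the exponent $D$ is exact.

## 2. Higher-Order Necessary Optimality Conditions

Put $T:=Q\cup B$ and write $f_\beta:=g_\beta$ for $\beta\in B$. Let $U$ be the space of continuous functions on $T$, with the maximum norm $\|\cdot\|_\infty$. Denote the two maxima in $(P_u)$ by $F_u(x)$ and $G_u(x)$, with $G_u=-\infty$ if $B=\emptyset$. For a feasible point $x_0$ set

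$$Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)+u(\alpha)=F_u(x_0)\},\qquad B_0:=\{\beta\in B\mid g_\beta(x_0)+u(\beta)=0\},$$

and $T_0:=Q_0\cup B_0$. Fix a real number $k\ge1$.

**Definition 2.1:** A feasible point $x_0$ is a *strict local minimizer of order $k$* for $(P_u)$ if there is $c>0$ with $F_u(x)\ge F_u(x_0)+c\|x-x_0\|^k$ for all feasible $x$ near $x_0$.

**Assumption 2.2:**

(a) For each $x\in C$ the function $\tau\mapsto f_\tau(x)$ is finite and continuous on $T$. Each $g_\beta$ is continuous on $C$.

(b) There is $\gamma\in(0,1]$ such that every point of $C$ has a neighborhood $W$ in $C$ and a constant $L$ with

$$\big|[f_\tau(x)-f_\tau(y)]-[f_{\tau'}(x)-f_{\tau'}(y)]\big|\le L\,\|x-y\|\,|\tau-\tau'|^\gamma \tag{2.1}$$

whenever $x,y\in W$ and $\tau,\tau'$ both lie in $Q$ or both lie in $B$.

It follows that $G_u$ is continuous on $C$.

Let $\mu$ be a centered Gaussian measure on $U$, with Cameron–Martin space $H$. "Almost every $u$" means every $u$ outside a $\mu$-null set.

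**Basic Assumption 2.3:** There are $\nu>0$ and $K$ such that, for all $w\in T$ and $0<r\le1$, some $h\in H$ satisfies

$$0\le h\le1,\qquad h(\tau)=1\ \text{ if } |\tau-w|\le r,\qquad h(\tau)=0\ \text{ if } |\tau-w|\ge2r,\qquad \|h\|_H\le Kr^{-\nu}.$$

We call $h$ a *bump* of center $w$ and radius $r$.

**Example:** Inequality (2.1) holds for $f_\alpha(x)=\varphi(x)+p(x,\alpha)$ if $\varphi$ is arbitrary and the derivative of $p$ in $x$ is $\gamma$-Hölder in $\alpha$, locally uniformly in $x$. It also holds for state constraints $g_\beta(x)=(Sx)(\beta)-b(\beta)$, where $S$ is a locally Lipschitz map into the $\gamma$-Hölder functions on $B$.

Basic Assumption 2.3 holds for every continuous stationary Gaussian field on $\mathbb R^m$ whose spectral density is at least a positive multiple of $(1+|\zeta|)^{-2\nu-m}$. Indeed, the Cameron–Martin norm is then dominated by the Sobolev norm of order $\nu+m/2$, which is $O(r^{-\nu})$ for a smooth cutoff function rescaled to radius $r$. The Matérn field of smoothness $\nu$ is of this type.

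The two main results follow. In both, the null set may depend on the data and on $k$.

**Theorem 2.4:** *Let Assumptions 2.2 and 2.3 hold, and let $D<0$. Then for almost every $u$, every strict local minimizer $x_0$ of order $k$ for $(P_u)$ has a finite active set $T_0$, and there is $c>0$ such that*

$$\max_{\tau\in T_0}\,[f_\tau(x)-f_\tau(x_0)]\ \ge\ c\,\|x-x_0\|^k\qquad\text{for all } x\in C \text{ near } x_0. \tag{2.2}$$

**Theorem 2.5:** *Let Assumptions 2.2 and 2.3 hold, and let $D\ge0$. Then for almost every $u$, at every strict local minimizer of order $k$ for $(P_u)$, the set $T_0$ has upper box dimension at most $\min\{D,m\}$.*

We use two facts about Gaussian measures [2]. First, a Borel set is $\mu$-null if it meets every line parallel to a fixed $h\in H\setminus\{0\}$ in a Lebesgue null set. Second, the Cameron–Martin formula states that

$$\int\psi(u+h)\,d\mu=\int\psi\,\exp\big(\hat h-\tfrac12\|h\|_H^2\big)\,d\mu\qquad(h\in H),$$

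where $\hat h$ depends linearly on $h$ and is centered normal with variance $\|h\|_H^2$.

If $\|h\|_H\le\kappa\le1$, the density in this formula exceeds $1/3$ outside the set $\{\hat h<-1/2\}$. Hence every Borel function $\psi:U\to[0,1]$ satisfies

$$\int\psi\,d\mu\le3\int\psi(u+h)\,d\mu+e^{-1/(8\kappa^2)}. \tag{2.3}$$

Applying this to $\psi(\cdot+h)$ and $-h$ gives the same inequality with the two integrals interchanged. In particular, suppose that $p$ translates $A+h_i$ of a Borel set $A$, with $\|h_i\|_H\le\kappa\le1$, are pairwise disjoint and lie in a Borel set $A'$. Then

$$\mu(A)\le 3\mu(A')/p+e^{-1/(8\kappa^2)}. \tag{2.4}$$

The first lemma takes the place of a regularity condition. Fix a countable base $\mathcal W$ of the topology of $C$.

**Lemma 2.6:** *For almost every $u$ and every strict local minimizer $x_0$ of order $k$, there are $W\in\mathcal W$ containing $x_0$ and rational numbers $c,\rho>0$ such that (2.1) holds on $W$ and the function $\Psi_u:=F_u+\rho\max\{G_u,0\}$ satisfies*

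$$\Psi_u(y)\ge\Psi_u(x_0)+c\,\|y-x_0\|^k\qquad(y\in W). \tag{2.5}$$

**Proof:** We may assume $B\neq\emptyset$. A finite sum of bumps gives $e\in H$ with $e=0$ on $Q$ and $e\ge1$ on $B$. For $W\in\mathcal W$ and rational $c>0$ put

$$\vartheta(u):=\inf\{F_u(y)\mid y\in W,\ G_u(y)<0\}\in[-\infty,\infty].$$

Let $S$ be the set of $u$ for which $\vartheta(u)$ is finite and

$$F_u(y)+F_u(y')-c\|y-y'\|^k\ge2\vartheta(u)\quad\text{for all } y,y'\in W \text{ with } G_u(y)<0,\ G_u(y')<0.$$

Both $\vartheta$ and the infimum of the left side are upper semicontinuous in $u$, so $S$ is a Borel set.

The function $s\mapsto\vartheta(u-se)$ is nonincreasing. Apply Lebesgue's theorems on monotone functions and on density points along the lines parallel to $e$. For almost every $u$, and for all pairs $(W,c)$, they give the following.

1. We have $\vartheta(u-se)\to\vartheta(u)$ as $s\downarrow0$. If $\vartheta(u)$ is finite, there is a positive integer $\rho_0$ with $\vartheta(u-se)\ge\vartheta(u)-\rho_0s$ for all small $s>0$.
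2. If $u\in S$, then for every small $\delta>0$ there is $s\in(\delta,2\delta)$ with $u-se\in S$.

Take such a $u$ and a strict local minimizer $x_0$ of order $k$. Choose $W\ni x_0$ and $c$ so that $F_u(y)\ge F_u(x_0)+2^kc\|y-x_0\|^k$ for all feasible $y\in W$. Then

$$\vartheta(u-se)\le F_u(x_0)\le\vartheta(u)\qquad(s>0).$$

By property 1, $\vartheta(u)=F_u(x_0)$. The triangle inequality now gives $u\in S$.

Let $y$ be an infeasible point near $x_0$. Then $\delta:=G_u(y)>0$ is small, and we choose $s$ as in property 2. Both $y$ and $x_0$ satisfy $G_{u-se}<0$, and $F_{u-se}=F_u$. Therefore

$$F_u(y)+F_u(x_0)-c\|y-x_0\|^k\ge2\vartheta(u-se)\ge2F_u(x_0)-4\rho_0G_u(y).$$

This is (2.5) with $\rho=4\rho_0$. For feasible $y$, (2.5) holds by the choice of $c$. It remains to shrink $W$. $\square$

**The setting for both theorems.** There are countably many triples $(W,c,\rho)$, so it suffices to treat one of them. Let $E$ be the set of $u$ for which (2.5) holds with some point $x_0=x(u)\in W$. This point is unique. We may assume $E\ne\emptyset$. Then

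$$V(u):=(1+\rho)^{-1}\inf_W\Psi_u$$

is finite, nondecreasing and $1$-Lipschitz on $U$. Put

$$\omega(u,u'):=\big[V(\max\{u,u'\})-V(\min\{u,u'\})\big]^{1/k}\le\|u-u'\|_\infty^{1/k}.$$

Let $u,u'\in E$ and $y\in W$. By (2.5), both $c\|y-x(u)\|^k$ and $c\|y-x(u')\|^k$ are at most

$$\Psi_{\max\{u,u'\}}(y)-\inf_W\Psi_{\min\{u,u'\}}.$$

Taking the infimum over $y$ gives

$$\|x(u)-x(u')\|\le2\big((1+\rho)/c\big)^{1/k}\,\omega(u,u').$$

Let $Y$ be $Q$, or $B$ if it is nonempty, and fix $\tau_0\in Y$. For $u\in E$ define $\Phi_u(\tau):=f_\tau(x(u))-f_{\tau_0}(x(u))$ on $Y$. By (2.1) there is a constant $L_1$ with

$$\big|(\Phi_u-\Phi_{u'})(\tau)-(\Phi_u-\Phi_{u'})(\tau')\big|\le L_1|\tau-\tau'|^\gamma\,\omega(u,u'). \tag{2.6}$$

Thus $u\mapsto\Phi_u$ is uniformly continuous. It extends to the closure of $E$, and (2.6) persists. From now on $E$ denotes this closure, so that all sets below are Borel sets.

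Put $\phi_u:=\Phi_u+u|_Y$, and let $M(u)$ be the set of maximizers of $\phi_u$ on $Y$. At the minimizers of Lemma 2.6, the set $T_0\cap Y$ is either $M(u)$ or empty.

A *cell* of generation $l$ is a closed dyadic cube of side $r=2^{-l}$ that meets $Y$. There are $O(r^{-m})$ of them. Two cells of the same generation are *separated* if their distance is at least $2\sqrt m\,r$.

For each cell $I$ of large generation choose a bump $h_I$ of radius $\sqrt m\,r$ centered in $I\cap Y$. It equals $1$ on $I\cap Y$ and vanishes on the cells separated from $I$. Define

$$E_I:=\{u\in E\mid M(u)\cap I\neq\emptyset\},\qquad \Delta_{IJ}(u):=\max_{J\cap Y}\phi_u-\max_{I\cap Y}\phi_u .$$

Suppose that $u,u'\in E$ and $z\in\mathbb R$ satisfy $|u'-u|\le b$ on $I\cap Y$ and $|u'-u-z|\le b$ on $J\cap Y$. Then (2.6) gives

$$\big|\Delta_{IJ}(u')-\Delta_{IJ}(u)-z\big|\le2b+L_1\operatorname{diam}(I\cup J)^\gamma\,\omega(u,u'). \tag{2.7}$$

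Let $\eta>0$ and $\delta\in(0,1)$ be parameters with $\delta\le\eta/(2m)$. Put

$$\varepsilon:=r^{\nu+2\eta},\qquad l':=\lceil(1-\delta)l\rceil .$$

The *parent* of a cell of generation $l$ is the cell of generation $l'$ containing it. A parent has diameter at most $\sqrt m\,r^{1-\delta}$ and contains at most $r^{-m\delta}$ cells of generation $l$. For $z\in\mathbb R^N$ we write $|z|:=\max_i|z_i|$.

**Lemma 2.7:** *Let a Borel set $A_I\subset U$ be given for each cell $I$. Suppose that the following holds for each $N$ and all sufficiently large $l$:*

$(*)$ *If $I_0,\dots,I_N$ are pairwise separated cells of generation $l$ with a common parent, if $u,u'\in\bigcap_{i=0}^N A_{I_i}$, and if $u'-u=\sum_{i=1}^Nz_ih_{I_i}$ with $|z|\le5\varepsilon r^{-\eta}$, then $|z|<5\varepsilon$.*

*Then there is $N_1$ such that, for almost every $u$ and all large $l$, each parent contains at most $N_1$ cells $I$ of generation $l$ with $u\in A_I$.*

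**Proof:** Fix $N\ge2(m+1)/\eta$. For a tuple as in $(*)$ put $A:=\bigcap_i A_{I_i}$. By $(*)$ the translates

$$A+\sum_{i=1}^N z_ih_{I_i},\qquad z\in5\varepsilon\,\{0,1,\dots,\lfloor r^{-\eta}\rfloor\}^N,$$

are pairwise disjoint. There are at least $r^{-\eta N}$ of them, and the shifts have $H$-norm $O(\varepsilon r^{-\eta}r^{-\nu})=O(r^\eta)$. By (2.4), $\mu(A)=O(r^{\eta N})$.

The number of tuples is $O(r^{-m-m\delta N})$. The union of the corresponding sets $A$ therefore has measure $O(r^{\eta N/2-m})=O(r)$. By the Borel–Cantelli lemma, almost every $u$ lies in this union for only finitely many $l$.

Finally, the number of cells not separated from a given cell is bounded in terms of $m$. So there is $N_1$ such that any collection of more than $N_1$ cells contains $N+1$ pairwise separated ones. $\square$

**Proof of Theorem 2.4:** Since $D<0$, we can choose $\sigma>\max\{\nu,\gamma\}$ with $\sigma(1-1/k)<\gamma$. Put $\eta:=(\sigma-\nu)/4$, and take $\delta$ so small that also

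$$\sigma(1-1/k)<\gamma(1-\delta). \tag{2.8}$$

Note that $\varepsilon\ge r^\sigma$.

*Step 1: few cells can be made active by a small change of $u$.* Let $A_I$ be the open $\varepsilon$-neighborhood of $E_I$ in $U$. We verify $(*)$.

After interchanging $u$ and $u'$ if necessary, we have $z_i=|z|$ for some $i$. Choose $v\in E_{I_i}$ within $\varepsilon$ of $u$, and $v'\in E_{I_0}$ within $\varepsilon$ of $u'$. Then $\Delta_{I_0I_i}(v)\ge0\ge\Delta_{I_0I_i}(v')$. Inequality (2.7) for $v,v'$, with $b=2\varepsilon$, yields

$$|z|\le4\varepsilon+O(r^{\gamma(1-\delta)})\,(N|z|+2\varepsilon)^{1/k}.$$

If $|z|\ge5\varepsilon$, it follows that

$$r^{\sigma(1-1/k)}\le|z|^{1-1/k}=O(r^{\gamma(1-\delta)}).$$

For large $l$ this contradicts (2.8). Thus $(*)$ holds.

Let $n_l(u)$ be the number of cells $I$ of generation $l$ with $u\in A_I$. If $P$ is the parent of $I$, then $A_I\subset A_P$. So Lemma 2.7 gives $n_l(u)\le N_1n_{l'}(u)$ for almost every $u\in E$ and all large $l$. The number $\bar d:=\limsup_l\, l^{-1}\log_2n_l(u)\in[0,m]$ then satisfies $\bar d\le(1-\delta)\bar d$, so it is zero. Consequently almost every $u\in E$ belongs to

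$$\Omega_l:=\{u\in U\mid n_l(u)\le r^{-\eta/2}\}$$

for all large $l$.

*Step 2: near ties do not occur on small scales.* For separated cells $I,J$ of generation $l$ with $\operatorname{diam}(I\cup J)\le10\sqrt m\,r$, put

$$S_{IJ}:=\{u\in E_I\cap\Omega_l\mid\Delta_{IJ}(u)\ge-r^\sigma\}.$$

On this set $-r^\sigma\le\Delta_{IJ}\le0$. If both $u$ and $u+zh_J$ belong to it, then (2.7) gives

$$|z|\le r^\sigma+O(r^\gamma)|z|^{1/k}.$$

By (2.8) this forces $|z|<2r^\sigma$ for large $l$. Hence the translates

$$S_{IJ}+2jr^\sigma h_J,\qquad j=0,1,\dots,\lfloor r^{-\eta}\rfloor,$$

are pairwise disjoint. The shifts have $H$-norm $O(r^{3\eta})$ and maximum norm at most $2r^{\nu+3\eta}<\varepsilon/2$. So the translates lie in the open $\varepsilon/2$-neighborhood $A'_I$ of $E_I\cap\Omega_l$.

No point lies in more than $r^{-\eta/2}$ of the sets $A'_I$. To see this, suppose that $u'\in A'_I$ for all $I$ in a nonempty collection $\mathcal I$. Some $u\in\Omega_l$ lies within $\varepsilon/2$ of $u'$, and this $u$ belongs to $A_I$ for every $I\in\mathcal I$. Thus $\#\mathcal I\le r^{-\eta/2}$.

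It follows that $\sum_I\mu(A'_I)\le r^{-\eta/2}$. Each $I$ is paired with a bounded number of cells $J$, so (2.4) gives

$$\sum_{I,J}\mu(S_{IJ})=O(r^{\eta}\,r^{-\eta/2})=O(r^{\eta/2}).$$

By the Borel–Cantelli lemma and Step 1, for almost every $u\in E$ and all large $l$, the point $u$ lies in $\Omega_l$ but in no $S_{IJ}$.

Fix such a $u$. Let $a\in M(u)$, and let $\tau\in Y\setminus\{a\}$ be close to $a$. Choose $l$ with $4\sqrt m\,r\le|\tau-a|<8\sqrt m\,r$. Cells $I\ni a$ and $J\ni\tau$ of this generation form a pair as above, whence

$$\phi_u(\tau)<\phi_u(a)-r^\sigma .$$

Thus the compact set $M(u)$ is discrete, and so it is finite. By compactness of $Y$ there is $c_1>0$ with

$$\phi_u(\tau)\le\max_Y\phi_u-c_1\operatorname{dist}(\tau,M(u))^\sigma\qquad(\tau\in Y). \tag{2.9}$$

*Step 3: the inactive indices contribute less than order $k$.* Let $x_0=x(u)$ be a minimizer as in Lemma 2.6, with $u$ outside the null sets found for $Y=Q$ and $Y=B$. Then $T_0$ is finite.

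Let $x\in W$ and $t:=\|x-x_0\|$. Given $\tau\in Y$, let $a$ be a nearest point of $M(u)$ and put $s:=|\tau-a|$. By (2.1) and (2.9),

$$f_\tau(x)+u(\tau)\le f_a(x)+u(a)+Lts^\gamma-c_1s^\sigma .$$

The supremum of $Lts^\gamma-c_1s^\sigma$ over $s\ge0$ is $O(t^{\sigma/(\sigma-\gamma)})$. This is $o(t^k)$, because $\sigma(1-1/k)<\gamma$.

Denote the left side of (2.2) by $\Theta(x)$, and its positive part by $\Theta^+(x)$. We obtain

$$F_u(x)-F_u(x_0)\le\Theta^+(x)+o(t^k),\qquad\max\{G_u(x),0\}\le\Theta^+(x)+o(t^k).$$

If $B_0=\emptyset$, the second inequality holds because $G_u<0$ near $x_0$. Now (2.5) gives

$$ct^k\le(1+\rho)\Theta^+(x)+o(t^k),$$

which implies (2.2) with a smaller constant. $\square$

**Proof of Theorem 2.5:** Let $0<\eta<1$ be arbitrary, and put $\delta:=\eta/(2m)$ and $\lambda:=r^{\nu+\eta/2}$. For each parent $P$ choose a bump $\chi_P$ of radius $3\sqrt m\,2^{-l'}$ centered in $P\cap Y$. These bumps have three properties:

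- $h_I\le\chi_P$ for every cell $I\subset P$ of generation $l$;
- $\|\lambda\chi_P\|_H=O(r^{\eta/2})$;
- $\|\sum_P\chi_P\|_\infty$ is bounded in terms of $m$.

We measure the influence of $P$ on the optimal value by

$$w_P(u):=V(u+\lambda\chi_P)-V(u-\lambda\chi_P)\ge0,$$

and we claim that

$$\sum_P\int w_P\,d\mu=O(\lambda). \tag{2.10}$$

By the Cameron–Martin formula, for $h\in H$ the derivative of $s\mapsto\int V(u+sh)\,d\mu$ at $0$ is $\ell(h):=\int V\hat h\,d\mu$. The functional $\ell$ is linear, and $|\ell(h)|\le\|h\|_\infty$ because $V$ is $1$-Lipschitz.

For a positive integer $p$ put $s:=\lambda/p$ and $\psi(u):=[V(u+s\chi_P)-V(u)]/s\in[0,1]$. Then

$$w_P(u)=s\sum_{j=-p}^{p-1}\psi(u+js\chi_P).$$

Apply (2.3), with the integrals interchanged, to each term and let $p\to\infty$. This gives

$$\int w_P\,d\mu\le6\lambda\,\ell(\chi_P)+O(\lambda r^{m}).$$

Summing over $P$ and using the linearity of $\ell$ proves (2.10).

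Call $P$ *heavy* at $u$ if $w_P(u)>r^{k(\nu-\gamma+3\eta)}$. Since $\nu-k(\nu-\gamma)=-D$, (2.10) shows that the expected number of heavy parents is $O(r^{-D-3k\eta+\eta/2})$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $u$ and all large $l$ there are at most $r^{-D-3k\eta}$ of them.

Let $A_I$ be the set of $u\in E_I$ at which the parent $P$ of $I$ is not heavy. In the situation of $(*)$ we have, for large $l$,

$$|u'-u|\le5N\varepsilon r^{-\eta}\chi_P\le\lambda\chi_P .$$

Hence $\omega(u,u')\le w_P(u)^{1/k}\le r^{\nu-\gamma+3\eta}$. Moreover $\Delta_{I_0I_i}$ vanishes at $u$ and at $u'$. So (2.7) gives $|z|=O(r^{\nu+3\eta-\gamma\delta})=o(\varepsilon)$, and $(*)$ holds.

Now let $n_l$ be the number of cells of generation $l$ that meet $M(u)$. By Lemma 2.7, for almost every $u\in E$ and all large $l$,

$$n_l\le N_1n_{l'}+r^{-m\delta}\,r^{-D-3k\eta}.$$

The upper box dimension $\bar d=\limsup_l\, l^{-1}\log_2n_l\le m$ of $M(u)$ therefore satisfies

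$$\bar d\le\max\{(1-\delta)\bar d,\ D+(3k+1)\eta\}.$$

Thus $\bar d\le D+(3k+1)\eta$. Letting $\eta$ tend to zero along a sequence completes the proof. $\square$

## 3. Higher-Order Sufficient Optimality Conditions

Sufficiency requires no randomness. The following is the argument of [12, Theorem 3.3], written for sequences so that it applies in any normed space.

**Theorem 3.1:** *Let $u\in U$, and let $x_0$ be feasible for $(P_u)$. Suppose that for every sequence $x_j\to x_0$ in $C\setminus\{x_0\}$ there is $\tau\in T_0$ with*

$$\limsup_{j\to\infty}\frac{f_\tau(x_j)-f_\tau(x_0)}{\|x_j-x_0\|^k}>0. \tag{3.1}$$

*Then $x_0$ is a strict local minimizer of order $k$.*

**Proof:** Otherwise there are feasible points $x_j\to x_0$ with $F_u(x_j)<F_u(x_0)+\|x_j-x_0\|^k/j$. The quotient in (3.1) is then less than $1/j$ for $\tau\in Q_0$, and nonpositive for $\tau\in B_0$. This contradicts the hypothesis. $\square$

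Together with Theorem 2.4 this gives a condition that is both necessary and sufficient.

**Corollary 3.2:** *Let Assumptions 2.2 and 2.3 hold, and let $D<0$. For almost every $u$ and every feasible $x_0$, the following are equivalent:*

*(i) $x_0$ is a strict local minimizer of order $k$ for $(P_u)$.*

*(ii) $T_0$ is finite and (2.2) holds for some $c>0$.*

*(iii) The hypothesis of Theorem 3.1 holds.*

*If $X=\mathbb R^n$, they are also equivalent to:*

*(iv) For every $d\ne0$ in the contingent cone to $C$ at $x_0$, and all $d_j\to d$, $t_j\downarrow0$ with $x_0+t_jd_j\in C$, some $\tau\in T_0$ satisfies*

$$\limsup_{j\to\infty}\,t_j^{-k}\,[f_\tau(x_0+t_jd_j)-f_\tau(x_0)]>0 .$$

**Proof:** Theorem 2.4 gives (i)$\Rightarrow$(ii). Under (ii), one index attains the maximum in (2.2) for infinitely many $x_j$, which gives (iii). Theorem 3.1 gives (iii)$\Rightarrow$(i). Clearly (iii) implies (iv). The converse follows by passing to a subsequence along which $\|x_j-x_0\|$ decreases and $(x_j-x_0)/\|x_j-x_0\|$ converges. $\square$

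If $k$ is an integer and each $f_\tau$ is of class $C^k$, the finitely many functions in (ii) may be replaced by their Taylor polynomials of degree $k$. For $k=2$ we recover the classical test for finitely many functions [9], with no curvature term.

**Corollary 3.3:** *Let $C=X=\mathbb R^n$, let each $f_\tau$ be of class $C^2$, and let Assumptions 2.2 and 2.3 hold with $\nu<2\gamma$. For almost every $u$, a feasible point $x_0$ is a strict local minimizer of order two if and only if the following holds. For every $d\ne0$ with $f'_\tau(x_0)d\le0$ for all $\tau\in T_0$, there are numbers $\lambda_\tau\ge0$ $(\tau\in T_0)$, finitely many of them nonzero, such that*

$$\sum_\tau\lambda_\tau f'_\tau(x_0)=0,\qquad\sum_\tau\lambda_\tau f''_\tau(x_0)(d,d)>0 .$$

**Proof:** Let $x_0$ be a strict local minimizer of order two, and let $d$ be such a direction. Insert $x=x_0+td+t^2w/2$ in (2.2) and let $t\downarrow0$. The finite set $T_1:=\{\tau\in T_0\mid f'_\tau(x_0)d=0\}$ must be nonempty, and

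$$\max_{\tau\in T_1}\,[f'_\tau(x_0)w+f''_\tau(x_0)(d,d)]\ge2c\|d\|^2\qquad(w\in\mathbb R^n).$$

Linear programming duality yields the multipliers.

For the converse we check (3.1). We may assume that $(x_j-x_0)/\|x_j-x_0\|\to d$. If $f'_\tau(x_0)d>0$ for some $\tau\in T_0$, this index satisfies (3.1). Otherwise take the multipliers for $d$. Then

$$\sum_\tau\lambda_\tau\,\frac{f_\tau(x_j)-f_\tau(x_0)}{\|x_j-x_0\|^2}$$

has a positive limit, so one of its finitely many terms has a positive upper limit. $\square$

**Remarks:** ($\alpha$) In [12] the constraints have their own order $p$. Under the hypotheses of Corollary 3.2, order $k$ is almost surely enough for the constraints as well.

($\beta$) The index in (iv) may depend on the sequences and not only on $d$. This is already unavoidable for $\max\{x_2,\ x_1^2-x_2\}$ with $k=2$ and $d=(1,0)$.

## 4. Sharpness of the Exponent

The first construction shows that the condition $D<0$ is exact, including the borderline case.

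**Theorem 4.1:** *Let $k\ge1$, $0<\gamma\le1$ and $\nu>0$ satisfy $D\ge0$. There are data and a measure $\mu$ satisfying Assumptions 2.2 and 2.3, with $X=\mathbb R$, $m=1$ and $B=\emptyset$, for which the following has probability at least $1/2$. Problem $(P_u)$ has a strict local minimizer of order $k$ with exactly one active function, and this point is not a local minimizer of that function on $C$.*

**Proof:** We have $k>1$ and $\nu\ge\sigma:=\gamma k/(k-1)$. Note that $k(\sigma-\gamma)=\sigma$. Let $Z_0,Z_1,\dots$ be independent standard normal variables, and fix $\theta\in(1/k,1)$.

*The thresholds.* Conditionally on $Z_1>b$, the variable $b(Z_1-b)$ converges in law to an exponential variable as $b\to\infty$. Hence the conditional probability of the event $4b^{-\theta k}<Z_1-b<b^{-\theta}$ tends to $1$.

For each $j\ge1$ choose a value $b\ge1$ for which this probability is at least $1-2^{-j-2}$, and repeat that value $\lceil1/\Pr(Z_1>b)\rceil$ times. Concatenating these blocks gives a sequence $(b_l)_{l\ge1}$. Put

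$$\delta_l:=b_l^{-\theta},\qquad\Lambda:=\{l\ge1\mid Z_l\ge b_l\}.$$

The expected number of elements of $\Lambda$ in each block lies between $1$ and $2$. So $\Lambda$ is almost surely infinite, and with probability at least $1-\sum_{j\ge1}2^{-j-1}=1/2$,

$$4\delta_l^k<Z_l-b_l<\delta_l\qquad\text{for all } l\in\Lambda. \tag{4.1}$$

*The index set and the noise.* Choose $a_l\in(0,1]$ decreasing so fast that $a_{l+1}\le a_l/4$ and $a_l^\sigma b_l\to0$, and that the numbers $t_l:=\delta_la_l^{\sigma-\gamma}$ satisfy $t_{l+1}\le t_l/4$. Then $t_l^k=\delta_l^ka_l^\sigma$. Let $Q:=\{0,a_1,a_2,\dots\}$, and let $\mu$ be the law of

$$u(0)=Z_0,\qquad u(a_l)=Z_0+a_l^\sigma Z_l .$$

Its Cameron–Martin norm is given by

$$\|h\|_H^2=h(0)^2+\sum_la_l^{-2\sigma}\big(h(a_l)-h(0)\big)^2 .$$

As a bump of center $w$ and radius $r$, take the indicator of $\{|\tau-w|\le3r/2\}$ if $w\le3r/2$, and that of $\{|\tau-w|\le r\}$ otherwise. It is constant on $Q\cap[0,r/2]$, so its norm is $O(r^{-\sigma})=O(r^{-\nu})$. Thus Basic Assumption 2.3 holds.

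*The data.* Let $C$ be the set of sums $x=\sum_le_lt_l$ with digits $e_l\in\{0,1\}$, and define

$$f_0(x):=\sum_le_lt_l^k,\qquad f_{a_l}(x):=f_0(x)-a_l^\sigma(b_l+e_l\delta_l).$$

If the digits of $x$ and $y$ first differ at place $l$, then $\frac23t_l\le|x-y|\le\frac43t_l$. Since $a_j^\sigma\delta_j=a_j^\gamma t_j$, the function $f_\tau-f_0$ changes by at most $\frac32\tau^\gamma|x-y|$ between $x$ and $y$. Distinct indices satisfy $\max\{\tau,\tau'\}\le\frac43|\tau-\tau'|$. So Assumption 2.2 holds with $L=4$.

*The minimizer.* Assume (4.1) and that $\Lambda$ is infinite, and put $x_0:=\sum_{l\in\Lambda}t_l$. The only index active at $x_0$ is $0$. Let the digits of $y\in C$ first differ from those of $x_0$ at place $l$.

If $l\notin\Lambda$, the index $0$ gives

$$F_u(y)-F_u(x_0)\ge\tfrac23t_l^k .$$

If $l\in\Lambda$, the index $a_l$ and (4.1) give

$$F_u(y)-F_u(x_0)\ge-\tfrac43t_l^k+a_l^\sigma(Z_l-b_l)\ge\tfrac83t_l^k .$$

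Thus $x_0$ is a strict minimizer of order $k$. On the other hand, the points $x_0-t_l$ with $l\in\Lambda$ belong to $C$, converge to $x_0$, and have smaller values of $f_0$. $\square$

The bound in Theorem 2.5 cannot be lowered either.

**Theorem 4.2:** *Let $k\ge1$, $0<\gamma\le1$, $\nu>0$ and $0<d<\min\{D,m\}$. There are data and a measure $\mu$ satisfying Assumptions 2.2 and 2.3 such that, with positive probability, $(P_u)$ has a strict local minimizer of order $k$ whose active set has dimension $d$.*

**Proof:** Choose $\nu'\in(\gamma,\nu)$ with $d\le(k-1)\nu'-k\gamma$. Let $B$ be the product of $m$ copies of the two-piece Cantor set of ratio $a:=2^{-m/d}<1/2$. It has dimension $d$. Its natural probability measure $\pi$ gives mass at least a constant times $s^d$ to each ball of radius $s\le1$ centered in $B$. Let $Q$ be one point at distance greater than $2$ from $B$.

Let $u$ be standard normal on $Q$ and, independently, put

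$$u:=\sum_{l\ge0}a^{l\nu}\sum_SZ_S\mathbf 1_S\quad\text{on } B.$$

Here $S$ runs over the pieces of generation $l$, and the $Z_S$ are independent standard normal variables. A bump of radius $r$ centered in $B$ is a sum of boundedly many indicators $\mathbf 1_S$ with $a^l$ comparable to $r$. Each of these has $H$-norm at most $a^{-l\nu}$, so Basic Assumption 2.3 holds.

For functions on $B$ and $s>0$ write

$$\|x\|_s:=\max|x|+\sup_{\beta\neq\beta'}\frac{|x(\beta)-x(\beta')|}{|\beta-\beta'|^s}.$$

Almost surely the largest $|Z_S|$ in generation $l$ is $O(\sqrt{l+1})$. Distinct pieces of that generation are at least a constant times $a^l$ apart. Hence $\|u|_B\|_{\nu'}<\infty$ almost surely.

Let $X$ be the space with norm $\|\cdot\|_\gamma$. Let $C$ be the compact set $\{x\mid\|x\|_{\nu'}\le K_0\}$, with $K_0$ so large that $u|_B\in C$ with positive probability. Take $\int x\,d\pi$ as the objective and $g_\beta(x):=-x(\beta)$. Assumption 2.2 holds.

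When $x_0:=u|_B$ lies in $C$, it is feasible and $B_0=B$. Let $x\neq x_0$ be feasible, and put $y:=x-x_0\ge0$ and $b:=\max y$. Since $\|y\|_{\nu'}\le2K_0$, we have $y\ge b/2$ on a ball of radius comparable to $b^{1/\nu'}$. We also have

$$|y(\beta)-y(\beta')|\le\min\{b,\ 2K_0|\beta-\beta'|^{\nu'}\}.$$

Consequently there are constants $c_2,c_3>0$ with

$$\int y\,d\pi\ge c_2\,b^{1+d/\nu'},\qquad\|y\|_\gamma\le c_3\,b^{1-\gamma/\nu'}.$$

Since $k(1-\gamma/\nu')\ge1+d/\nu'$ and $b\le2K_0$, the point $x_0$ is a strict minimizer of order $k$. $\square$

**Remarks:** ($\alpha$) For $\gamma=1$, $k\ge2$ and $D>0$, the active-index test already fails for affine data and Matérn noise. Take $C=\mathbb R$, $B=\emptyset$, $Q=[-1,1]$ and $f_\alpha(x)=\alpha x-A|\alpha|^\sigma$, where $\sigma=k/(k-1)<\nu$. Matérn paths belong to every Hölder class of order less than $\nu$. So for large $A$, with probability close to one,

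$$|u(\alpha)-u(0)-u'(0)\alpha|\le\tfrac A2|\alpha|^\sigma\qquad(\alpha\in Q).$$

Then $x_0=-u'(0)$ has the single active function $f_0\equiv0$. Yet

$$F_u(x)-F_u(x_0)\ge\max_{\alpha\in Q}\big[\alpha(x-x_0)-\tfrac{3A}2|\alpha|^\sigma\big],$$

and near $x_0$ the right side is a positive multiple of $|x-x_0|^k$.

($\beta$) Theorem 4.1 settles the case $D=0$ for the class defined by Assumptions 2.2 and 2.3. We do not decide that case for narrower classes, such as smooth data with Matérn noise.
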